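\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal A}
\newcommand{\calD}{\mathcal D}
\newcommand{\calG}{\mathcal G}
\newcommand{\calX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\MC}{\operatorname{MC}}
\newcommand{\OI}{\operatorname{OIErr}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sign}{\operatorname{sign}}
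\newcommand{\ndet}{n_{\rm det}}
\newcommand{\nbin}{n_{\rm bin}}
\newcommand{\nrand}{n_{\rm rand}}

\title{Deterministic Multicalibration with Any Number of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor is multicalibrated if it is unbiased on each of its level sets under every weighting in a given family of $k$ groups. \citet{NR} learn a deterministic predictor with multicalibration error $\eps$ from $\widetilde O(\eps^{-3}+\eps^{-2}\log k)$ samples. This was known to be optimal only up to logarithmic factors, and only when $k$ is at least polylogarithmic in $1/\eps$.

We improve their bound for every $k$. Up to universal constants, the sample complexity at confidence $1-\delta$ is
\[
 \eps^{-3+2^{-\Theta(k)}}+\eps^{-2}\log(k/\delta).
\]
Thus every fixed number of groups admits an exponent strictly below $3$, and the cubic rate, with no logarithmic factor, sets in at $k=\Theta(\log\log(1/\eps))$. For binary groups we determine the rate to within universal constants for all $k$: it is $(\min\{2^k,1/\eps\}+\log(k/\delta))/\eps^2$. Finally, for every fixed number $k\ge40$ of weighted groups, randomized predictors need polynomially fewer samples than deterministic ones.
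\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}

\paragraph{Multicalibration and its sample complexity.}
Calibration asks that the average outcome, among contexts that receive prediction $v$, be $v$. Multicalibration \citep{HKRR} asks for the same after contexts are weighted by any member of a family $\calG$ of groups $g:\calX\to[0,1]$. We measure error by the largest group-weighted expected calibration error (ECE), and write $k=|\calG|$. The main theorem of \citet[Theorem~7.1]{NR} gives a deterministic predictor with error $\eps$, with probability $2/3$, from
\begin{equation}\label{eq:NR}
 O\left(\frac{1/\eps+\log k}{\eps^2}\,\log\frac{1/\eps+\log k}{\eps}\right)
\end{equation}
samples. \citet{CLNR} prove a lower bound of $\widetilde\Omega(\eps^{-3})$, valid even for randomized predictors, using polylogarithmically many binary groups.

\paragraph{The number of groups.}
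These results leave the dependence on $k$ unsettled. For $k$ binary groups one can estimate the mean on each of the $2^k$ membership patterns. \citet{CLNR} point this out and ask for the sharp joint dependence on $\eps$ and $k$. Weighted groups induce no finite set of patterns, and we know of no earlier result giving an exponent below $3$ for every fixed number of them. Nor is it clear that derandomization remains free once $k$ is too small for the cubic lower bound to apply.

\begin{center}
\emph{We show that the deterministic exponent is below $3$ for every fixed $k$,\\ that it approaches $3$ exponentially fast,\\ and that the randomized exponent cannot approach $3$ that quickly.}
\end{center}

\subsection{Our results}

Let $\ndet(\eps,k,\delta)$ be the minimax number of samples needed to learn, with probability $1-\delta$, a deterministic predictor with error $\eps$ on $k$ groups. Let $\nbin$ be the same quantity for $\{0,1\}$-valued groups. Let $\nrand$ be the analogue of $\ndet$ in which the predictor may randomize. Throughout, $k\ge2$, $\eps\le1/200$ and $\delta\le1/3$, and constants are universal unless they carry a subscript $k$.

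\begin{enumerate}[leftmargin=2em,label=\textbf{\arabic*.}]
\item \emph{Weighted groups (Theorems~\ref{thm:main} and~\ref{thm:lower}).} We prove
\[
 c\left(\eps^{-3+0.9^{k-2}}+\frac{\log(k/\delta)}{\eps^2}\right)
 \le\ndet(\eps,k,\delta)\le
 C\left(\eps^{-3+40^{-k-1}}+\frac{\log(k/\delta)}{\eps^2}\right).
\]
The upper bound removes the logarithmic factor from \eqref{eq:NR} for all $k$, and saves a power of $\eps$ for each fixed $k$. When $k\ge2+10\log\log(1/\eps)$ the two sides agree:
\[
 \ndet(\eps,k,\delta)=\Theta\left(\frac{1/\eps+\log(k/\delta)}{\eps^2}\right).
\]
When $k\le\frac14\log\log(1/\eps)$ and $\delta$ is constant, $\ndet=o(\eps^{-3})$.

\item \emph{Binary groups (Theorems~\ref{thm:main} and~\ref{thm:lower}).} For all values of the parameters,
\[
 \nbin(\eps,k,\delta)=\Theta\left(\frac{\min\{2^k,1/\eps\}+\log(k/\delta)}{\eps^2}\right).
\]
This answers the question of \citet{CLNR} for deterministic predictors.

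\item \emph{Randomization helps (Theorem~\ref{thm:rand}).} For constant $\delta$ we have $\nrand=O_k(\eps^{-3+1/(k+2)}\log(1/\eps))$. For every fixed $k\ge40$ this is polynomially smaller than $\ndet$.

\item \emph{Outcome indistinguishability (Theorem~\ref{thm:oi}).} For any finite family $\calA$ of bounded tests, $O(\log(2|\calA|/\delta)/\eps^2)$ samples yield a deterministic predictor that passes every test to accuracy $\eps$. This removes the logarithmic factor from \citet[Theorem~8.2]{NR}.
\end{enumerate}

Some questions remain. We do not identify the base of the exponential in item~1, or the exact randomized rates. The learner that removes the logarithm runs in polynomial time, but the learner that lowers the exponent uses exhaustive search, and we claim no efficiency for it. All our learners may use randomness during training.

\subsection{Technical overview}

The rate $\eps^{-3}$ comes from about $1/\eps$ level sets, each costing $\eps^{-2}$ samples. To beat it, we learn a fine-grained score and then merge its values into polynomially fewer level sets. On each merged set, the score must be almost uncorrelated with all $k$ groups.

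\paragraph{A first attempt: make the level sets small.}
Cut the score into intervals of width $a$ and the vector of group weights into cubes of side $b$. Each cell then has covariance $O(ab)$, but there are $1/(ab^k)$ cells. With $ab=\eps$, this is never fewer than $1/\eps$. We need cancellation inside the level sets.

\paragraph{Our solution: cancel, or lose a dimension.}
A context with score $t$ and group vector $u$ adds $(t-v)u$ to the bias of the level set with value $v$. If these vectors point in all directions, we can start from a large set and greedily add pieces that steer its bias to nearly zero. If this fails for many values $v$, then hyperplanes separate the group vectors belonging to different ranges of scores. Their convex hulls are nearly disjoint, so one of them has small volume and lies close to a subspace. We then recurse in that subspace. The recursion loses a constant factor in the exponent per dimension.

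\paragraph{Removing the logarithm.}
The logarithm in \eqref{eq:NR} pays for confidence intervals that hold at all repeated contexts simultaneously. We replace the intervals by one additional test. Passing this test forces a randomized predictor to be close to the conditional mean on heavy atoms \emph{on average}, which is enough for rounding.

\paragraph{Lower bounds.}
Suppose the conditional mean is nearly linear on an ordered domain. A linear group then bounds the variance of the level sets. For a deterministic predictor this also bounds their \emph{diameter}, because a distant context belongs to a level set entirely or not at all. So most level sets fit inside one tooth of a sawtooth group with a much shorter period. That group is linear on each tooth, and the argument repeats. After $O(\log\log(1/\eps))$ rounds almost all level sets are singletons. A randomized predictor escapes by sending a small amount of probability far away.

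\subsection{Additional related work}

\paragraph{Derandomization.}
Rounding with one seed per cell of a sample-induced partition is due to \citet{NR}. So is the principle that predictions should vary less on heavier atoms. We keep both and change how the principle is enforced. \citet{Ok} extends their construction to oracle-efficient learning of VC classes, with high probability and up to logarithmic factors. That paper also proves an $\Omega(d/\eps^3)$ lower bound, in VC dimension $d$, for the stronger notion of swap multicalibration.

\paragraph{Calibrated multiaccuracy.}
\citet{LNR} determine the sample complexity of this weaker notion up to logarithmic factors, and separate randomized from deterministic predictors for it. Proposition~\ref{prop:learn} follows their template: fix a menu of coarsening rules, learn a score against all tests induced by the menu, and then choose a rule. They also treat heavy points separately and adapt a grid to the score distribution. Our coarsening rules differ from theirs, because we must control every group on every level set.

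\paragraph{Lower bounds.}
Hiding signs in a perturbed increasing regression function is the common basis of the lower bounds in \citet{GT}, \citet{CLNR} and \citet{LNR}. The first round of our argument, with a single linear group, is the mechanism behind the $\eps^{-5/2}$ bounds of \citet{GT} and \citet{LNR}. The new step is its iteration through sawtooth groups.

\section{Setting and definitions}

\subsection{Predictors, groups, and tests}

Let $P$ be a distribution on $\calX\times[0,1]$, where $\calX\subseteq[0,1]^d$. All sets and functions are Borel, and logarithms are natural. Write $\mu(x)=\E[Y\mid X=x]$ and $p_x=P_X(\{x\})$. A randomized predictor $Q$ assigns to each $x$ a distribution $Q_x$ on a fixed finite subset of $[0,1]$. Its prediction $V\sim Q_X$ is independent of $Y$ given $X$. A deterministic predictor has $V=h(X)$. The multicalibration error is
\[
 \MC_P(Q;\calG)=\max_{g\in\calG}\sum_v\bigl|\E[g(X)\one\{V=v\}(v-Y)]\bigr|
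 =\max_{g\in\calG}\max_\sigma\E[g(X)\sigma(V)(V-Y)],
\]
where $\sigma$ ranges over $\{\pm1\}$-valued functions. The quantities $\ndet,\nbin,\nrand$ take the worst case over $\calX$ and over families of at most $k$ groups. The learner knows the family and must succeed for every $P$.

Let $\Lambda_m=\{0,1/m,\dots,1\}$. A \emph{test}, in the sense of outcome indistinguishability \citep{DKRRY}, is a function $a:\calX\times\Lambda_m\to[-1,1]$. Put
\[
 \Res_a(Q)=\E[a(X,V)(V-Y)],\qquad \OI_P(Q;\calA)=\max_{a\in\calA}|\Res_a(Q)|.
\]
Apart from textbook facts, we use only the following result.

\begin{lemma}[{\citealp[Lemma~8.1]{NR}}, with every interval hint equal to {$[0,1]$}]\label{lem:base}
For every finite test family $\calA$, there is a learner that uses $n$ samples and, with probability at least $1-\delta$, returns a randomized $\Lambda_m$-valued predictor $Q$ with
\[
 \OI_P(Q;\calA)\le C\left(\frac1m+\sqrt{\frac{\log(2|\calA|/\delta)}n}\right).
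\]
\end{lemma}

\subsection{Decision lists and distortion}

Our coarsening rules act on pairs $(t,u)\in\Z\times\R^k$, where $t/m$ is a score and $u$ is a vector of group weights. A \emph{basic set} has the form
\[
 \{(t,u):a+bt+\langle w+tw',u\rangle\ge0\},\qquad a,b\in\R,\quad w,w'\in\R^k.
\]
The \emph{size} of a set is the least number of leaves in a formula that builds it from basic sets by unions and intersections. Taking preimages under a linear map of $u$ does not increase size.

A \emph{list} is a sequence of rules $(S_i,v_i)$ with $v_i\in\{0,\dots,m\}$. It outputs the value of the first rule whose set contains the input, or $0$ if there is none. Its size is $\sum_i\size(S_i)$. Let $\calD_\ell$ be the class of functions on $\Omega_m=\{0,\dots,m\}\times\Lambda_m^k$ computed by lists of size at most $\ell$. Basic sets are halfspaces in the $2k+1$ coordinates $(t,u,tu)$, so by Sauer's lemma they have at most $(|\Omega_m|+1)^{2k+2}$ traces on $\Omega_m$. Hence, for $m\ge2$ and $\ell\ge1$,
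\begin{equation}\label{eq:count}
 \log|\calD_\ell|=O(\ell k^2\log m).
\end{equation}
The \emph{distortion} of a list $\phi$ under a distribution $\pi$ on $\Omega_m$ is
\[
 \frac1m\max_{j\le k}\sum_v\bigl|\E_\pi[u_j\one\{\phi(t,u)=v\}(v-t)]\bigr|.
\]
For a random list, the expectation also averages over $\phi$.

\section{Learning a deterministic score with one extra test}\label{sec:oi}

We first show that Lemma~\ref{lem:base} can be derandomized at the cost of a constant factor.

\begin{theorem}[Deterministic outcome indistinguishability]\label{thm:oi}
There is a universal constant $C_0\ge1$ with the following property. Let $\alpha\le1/4$, let $m\ge1/\alpha$, and let $\calA$ be a finite nonempty test family. From $O(\log(2|\calA|/\delta)/\alpha^2)$ samples one can learn a deterministic $f:\calX\to\Lambda_m$ such that $\OI_P(f;\calA)\le C_0\alpha$ with probability at least $1-\delta$.
\end{theorem}

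Set
\[
 n=\lceil\alpha^{-2}\log(20|\calA|/\delta)\rceil,\qquad L=n\alpha^2,\qquad\lambda=n\alpha,\qquad H(z)=\min\{z^2,|z|\}.
\]
The learner uses three independent samples $S_0,S_1,S_2$ of size $n$. From $S_0=(X_i,Y_i)_{i\le n}$ it forms the test
\[
 \psi(x,v)=\clip\Bigl(\alpha\sum_{i:X_i=x}(v-Y_i)\Bigr),
\]
where $\clip$ is the projection onto $[-1,1]$. It also orders $\calX$ through a fixed Borel injection into $[0,1]$, obtained for example by interleaving digits. The \emph{cells} are the contexts seen in $S_0$, as singletons, and the at most $n+1$ \emph{gaps} into which they cut the rest of $\calX$. For each atom $x$, let
\[
 \xi_x=\bigl|\#\{i:X_i=x\}-np_x\bigr|+\Bigl|\sum_{i:X_i=x}(Y_i-\mu(x))\Bigr|.
\]

\begin{lemma}[Total sampling error]\label{lem:conc}
With probability at least $1-3e^{-L}$ over $S_0$,
\[
 \sum_{x:p_x>0}H(\alpha\xi_x)\le9L
 \qquad\text{and}\qquad
 \sum_{\text{gaps }\Gamma}H(\lambda P_X(\Gamma))\le129L.
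\]
\end{lemma}

The proof is in Appendix~\ref{app:conc}. It takes no union bound over contexts.

\begin{proof}[Proof of Theorem~\ref{thm:oi}]
Apply Lemma~\ref{lem:base} to $S_1$ and the tests $\calA\cup\{\psi\}$. Except with probability $e^{-L}$, the resulting $Q$ has error $O(\alpha)$ on all of them. Condition on this event and on the event of Lemma~\ref{lem:conc}.

Give each cell $\Gamma$ an independent uniform seed $U_\Gamma\in(0,1)$. For $x\in\Gamma$, let $h(x)$ be the $U_\Gamma$-quantile of $Q_x$. Put $B_\Gamma=\lambda\int_\Gamma|h-\mu|\,dP_X$. We claim that
\begin{equation}\label{eq:budget}
 \sum_\Gamma\E H(B_\Gamma)=O(L),
\end{equation}
where the expectation is over the seeds. Since $B_\Gamma\le\lambda P_X(\Gamma)$, the gaps contribute at most $129L$. For the singletons we use the inequality
\begin{equation}\label{eq:huber}
 H(z)\le2z\clip(z+\zeta)+8H(\zeta)\qquad(z,\zeta\in\R).
\end{equation}
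To check it, suppose first that $|z|\ge2|\zeta|$. Then $z\clip(z+\zeta)\ge H(z)/2$. Otherwise $H(z)\le4H(\zeta)$, and monotonicity gives $z\clip(z+\zeta)\ge z\clip(\zeta)\ge-2H(\zeta)$.

At an atom $x$ we have $\psi(x,v)=\clip(z+\zeta)$ with $z=\lambda p_x(v-\mu(x))$ and $|\zeta|\le\alpha\xi_x$. Average \eqref{eq:huber} over $v\sim Q_x$ and sum over atoms. The test $\psi$ vanishes outside a finite set of contexts, so only atoms contribute to $\Res_\psi(Q)$. We obtain
\[
 \sum_{x:p_x>0}\E_{V\sim Q_x}H\bigl(\lambda p_x(V-\mu(x))\bigr)\le2\lambda\Res_\psi(Q)+72L=O(L),
\]
which proves \eqref{eq:budget}.

For $a\in\calA$, let $Z_\Gamma=\lambda\int_\Gamma a(x,h(x))(h(x)-\mu(x))\,dP_X$. Then $|Z_\Gamma|\le B_\Gamma$, and $\sum_\Gamma Z_\Gamma=\lambda\Res_a(h)$ has mean $\lambda\Res_a(Q)$. The variables $Z_\Gamma\one\{B_\Gamma\le1\}$ are independent and bounded by $1$. By \eqref{eq:budget} their total variance is $O(L)$. Bernstein's inequality puts their sum within $O(L)$ of its mean, for all $a$ at once, except with probability $2|\calA|e^{-L}\le1/10$.

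The remaining terms are dominated by $M=\sum_\Gamma B_\Gamma\one\{B_\Gamma>1\}$, which does not depend on $a$. Their sum therefore deviates from its mean by at most $M+\E M$. By \eqref{eq:budget} and Markov's inequality, this is $O(L)$ with probability at least $3/4$. Since $L/\lambda=\alpha$, we conclude that $\OI_P(h;\calA)=O(\alpha)$ with probability at least $1/2$ over the seeds.

Draw $\lceil2L\rceil$ independent roundings of the same $Q$. Except with probability $e^{-L}$, one of them has error $O(\alpha)$. By Hoeffding's inequality, except with probability $e^{-L}$, the sample $S_2$ estimates every residual of every rounding to within $3\alpha$. Return the rounding with the smallest empirical error. The total failure probability is at most $6e^{-L}\le\delta$.
\end{proof}

\begin{corollary}[No logarithmic factor]\label{cor:nolog}
From $O((1/\eps+\log(k/\delta))/\eps^2)$ samples one can learn, with probability at least $1-\delta$, a deterministic predictor with $O(1/\eps)$ values and multicalibration error at most $\eps$.
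\end{corollary}

\begin{proof}
Take $\alpha=\eps/C_0$, $m=\lceil1/\alpha\rceil$, and the $k2^{m+1}$ tests $g(x)\sigma(v)$.
\end{proof}

Given comparisons between contexts, this learner runs in polynomial time. The factored exponential weights of \citet[Appendix~B]{NR} need only two further weights, for $\pm\psi$, and empirical multicalibration error can be computed directly.

\section{Building a large level set with small bias}\label{sec:balanced}

This section contains the main geometric step, which constructs a single level set. Fix an integer $q\ge(16k)^k$ and define
\[
 W_0=q^2,\qquad R_s=q^3\prod_{i<s}W_i,\qquad W_s=R_s^{32}\qquad(1\le s\le k).
\]
These numbers are powers of $q$. Since $R_1=q^5$ and $R_{s+1}=R_s^{33}$, we have $W_k\le q^{5\cdot33^k}$.

Let $\mathbb B^s$ be the Euclidean unit ball of $\R^s$. An \emph{$s$-configuration} is a finitely supported measure $\nu$ on $I\times\mathbb B^s$, where $I$ is an interval of $W_s$ integers, such that each fiber $\{t\}\times\mathbb B^s$ has mass at most $1$ and the total mass is at least $16^sW_s/q$. Write
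\[
 Z_v(S)=\int_S(t-v)u\,d\nu(t,u).
\]

\begin{proposition}[A balanced set]\label{prop:balanced}
For $0\le s\le k$ and every $s$-configuration, there are $v\in I$ and $S\subseteq\Z\times\R^s$ with
\[
 \nu(S)\ge q,\qquad\size(S)\le\frac{\nu(S)}q+4s,\qquad\|Z_v(S)\|\le s\,\nu(S).
\]
\end{proposition}

So $S$ carries the mass of at least $q$ fibers, yet its bias per unit mass is no larger than if all its scores were within $s$ of $v$.

For the next two lemmas fix an $s$-configuration with $s\ge1$, and put $R=R_s$ and $\tau=R^{-3}$. Call $\nu$ \emph{flat} if, for some $i<s$, there are an $i$-dimensional linear subspace $E$ and an interval $J\subseteq I$ of $W_i$ integers such that
\[
 \nu\{(t,u):t\in J,\ \dist(u,E)\le1/(kW_i)\}\ge16^iW_i/q.
\]
Call $v\in I$ \emph{surrounded at scale $D$} if, for every unit vector $w$, the set
\[
 T(v,D,w)=\{(t,u):|t-v|\le D,\ (t-v)\langle w,u\rangle\ge\tau D\}
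\]
has mass at least $\tau D$.

\begin{lemma}[Flat or surrounded]\label{lem:dichotomy}
If $\nu$ is not flat, then some $v\in I$ is surrounded at both scales $R^{32}$ and $R^{21}$.
\end{lemma}

\begin{proof}
Put $\eta=16^s/q$. Fix $D\in\{R^{21},R^{32}\}$ and divide $I$ into windows of $D$ integers. We show that, in each window, the fibers over integers not surrounded at scale $D$ have total mass at most $\eta D/4$. Summed over windows and both scales, this excludes mass at most $\eta W_s/2$, which proves the lemma.

Suppose the bound fails in some window. Divide that window into $R$ blocks of $D/R$ integers. Call a block \emph{heavy} if its fibers over non-surrounded integers have mass at least $\eta D/(8R)$. Every block has mass at most $D/R$, so at least $\eta R/8\ge2R/q$ blocks are heavy. Number the heavy blocks from left to right and let $r=\lfloor R/(2q)\rfloor\ge R/(4q)$. For $1\le a\le r$, choose $v_a$ in heavy block $4a-3$ and a unit vector $w_a$ with $\nu(T(v_a,D,w_a))<\tau D$. Let $J_a$ be heavy block $4a-1$.

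Delete the $r$ sets $T(v_a,D,w_a)$. Their total mass is at most $D/R^2\le\eta D/(16R)$. Let $A_a$ be the set of surviving support points over $J_a$, so that $\nu(A_a)\ge\eta|J_a|/16$. Let $K_a$ be the convex hull of $0$ and the vectors $u$ that occur in $A_a$.

For $(t,u)\in A_a$ and any $b\le r$, we have $D/R\le|t-v_b|\le D$. Because the point survived,
\[
 \sign(t-v_b)\langle w_b,u\rangle\le\tau R=R^{-2}.
\]
If $a<b$, then $v_b$ lies between $J_a$ and $J_b$. Hence $K_a\cap K_b$ is contained in $\{u\in\mathbb B^s:|\langle w_b,u\rangle|\le R^{-2}\}$, which has volume at most $2^sR^{-2}$. It follows that
\[
 \sum_a\vol(K_a)\le\vol(\mathbb B^s)+\sum_{a<b}\vol(K_a\cap K_b)\le2^{s+1}.
\]
Fix $a$ with $\vol(K_a)\le2^{s+3}q/R$.

Start from $E_0=\{0\}$. Let $d_i$ be the largest distance from $E_i$ of a vector occurring in $A_a$, and obtain $E_{i+1}$ by adjoining a vector that attains it. If $d_i>1/(kW_i)$ for all $i<s$, then $K_a$ contains a simplex of volume
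\[
 \frac1{s!}\prod_{i<s}d_i>\frac{q^3}{s!\,k^sR}\ge\frac{2^{s+3}q}R,
\]
which is impossible. So there is a first $i<s$ with $d_i\le1/(kW_i)$, and $\dim E_i=i$. Since $W_i$ divides $|J_a|$, some interval of $W_i$ integers in $J_a$ carries $A_a$-mass at least $\eta W_i/16\ge16^iW_i/q$. Thus $\nu$ is flat, a contradiction.
\end{proof}

At a surrounded value, bias can be cancelled by a greedy descent in the style of the perceptron and of \citet{Gil}. A \emph{piece at scale $D$} is a set $T(v,D,w)\cap\{t\le t_0\}$. It has size at most $3$.

\begin{lemma}[Steering the bias]\label{lem:steer}
Let $v$ be surrounded at scale $D\ge1$. Suppose that $M\ge2$, $\|Z_v(S)\|\le M$, and
\[
 \nu(S\cap\{|t-v|\le D\})+\frac{3M}{\tau D}\le\tau D.
\]
Then some union $S'$ of $S$ with at most $4\tau^{-2}\log M$ pieces at scale $D$ satisfies $\|Z_v(S')\|<2D/\tau$.
\end{lemma}

\begin{proof}
Let $Z$ be the bias of the current set. While $\|Z\|\ge2D/\tau$, take $w=-Z/\|Z\|$ and add a piece whose previously unused mass $\theta$ satisfies
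\[
 \frac{\tau\|Z\|}{2D}\le\theta\le\frac{\tau\|Z\|}D.
\]
This range has length at least $1$, and fibers have mass at most $1$. So a suitable $t_0$ exists as long as $T(v,D,w)$ has unused mass at least $\tau\|Z\|/D$. The new bias $Z'$ satisfies
\[
 \|Z'\|^2\le\|Z\|^2-2\tau D\theta\|Z\|+D^2\theta^2\le\|Z\|^2-\tau D\theta\|Z\|,
\]
and therefore
\[
 \|Z'\|\le\|Z\|-\tau D\theta/2\le(1-\tau^2/4)\|Z\|.
\]
By the first of these two inequalities, the total mass added never exceeds $2M/(\tau D)$. Every $T(v,D,w)$ thus retains unused mass at least $M/(\tau D)\ge\tau\|Z\|/D$, and the next step is always possible. By the second, there are at most $1+4\tau^{-2}\log(M/2)\le4\tau^{-2}\log M$ steps.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balanced}]
We use induction on $s$. For $s=0$, take $S$ to be the whole space. It has size $1$, mass at least $q$, and zero bias. Now let $s\ge1$.

Suppose $\nu$ is flat, with witnesses $i,E,J$. Let $F$ be the set on which $t\in J$ and $|\langle e,u\rangle|\le1/(kW_i)$ for each $e$ in an orthonormal basis of $E^\perp$. Its size is at most $2+2(s-i)\le4(s-i)$. Projecting $u$ onto $E$ maps $\nu|_F$ to an $i$-configuration, and induction gives $v\in J$ and a set $S'$. Let $S$ be the intersection of $F$ with the preimage of $S'$. The bounds on mass and size follow. The component of $Z_v(S)$ in $E$ has norm at most $i\nu(S)$. On $F$ we have $|t-v|\le W_i$ and $\dist(u,E)\le1/W_i$, so the component in $E^\perp$ has norm at most $\nu(S)$. The sum is at most $s\nu(S)$.

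Otherwise take $v$ from Lemma~\ref{lem:dichotomy}. Start with any piece at scale $R^{32}$ whose mass lies in $[R^{25},2R^{25}]$. Its bias has norm at most $2R^{57}$. Lemma~\ref{lem:steer} applies at scale $R^{32}$ because $2R^{25}+6R^{28}\le R^{29}$, and it brings the norm below $2R^{35}$.

Every support point used so far has $|t-v|\ge\tau R^{32}>R^{21}$. So Lemma~\ref{lem:steer} applies again at scale $R^{21}$, because $6R^{17}\le R^{18}$. The final set satisfies
\[
 \|Z_v(S)\|<2R^{24}\le R^{25}\le\nu(S).
\]
Since $R\ge q^5\ge16^5$, its size is at most $3(1+8R^6\log(2R^{57}))\le R^7\le\nu(S)/q$.
\end{proof}

\section{Coarsening the score}

Removing balanced sets one after another gives a list much shorter than $m$, with distortion still of order $1/m$.

\begin{proposition}[Deterministic coarsening]\label{prop:coarsen}
Let $b\ge2(16k)^k$ be an integer and let $m\ge b^{15\cdot33^k}$. Every distribution $\pi$ on $\Omega_m$ admits a list of size at most $5m/b$ and distortion at most $2k^{3/2}/m$.
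\end{proposition}

\begin{proof}
By the triangle inequality we may bound the distortion rule by rule. The list has three parts.

First, for each $v$ with $\pi(t=v)>b/m$, add the rule $(\{t=v\},v)$. These rules have total size at most $2m/b$ and cause no distortion.

Second, put $q=b^3$, so that $W=W_k\le m$. Cover $\{0,\dots,m\}$ by at most $2m/W$ subintervals of $W$ integers. As long as the points not captured by any rule have probability at least $1/b$, some subinterval $I$ holds uncaptured probability at least $W/(2mb)$. Restrict $\pi$ to the uncaptured points over $I$, multiply it by $m/b$, and replace $u$ by $u/\sqrt k$. The result $\nu$ is a $k$-configuration: its fibers have mass at most $1$, and its total mass is at least $W/(2b^2)\ge16^kW/q$.

Take $(S,v)$ from Proposition~\ref{prop:balanced}, undo the scaling of $u$, and append the rule $(S\cap\{t\in I\},v)$. This rule captures probability $\rho=b\nu(S)/m$ and contributes at most $k^{3/2}\rho/m$ to the distortion. Its size is at most
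\[
 \nu(S)/q+4k+2\le(4k+3)\nu(S)/q\le\nu(S)=m\rho/b.
\]
The captured probabilities sum to at most $1$. So this stage terminates, with total size at most $m/b$ and distortion at most $k^{3/2}/m$.

Third, append the rules $(\{t\ge jb\},jb)$ for $j=\lfloor m/b\rfloor,\dots,0$. They have total size at most $2m/b$. They capture probability less than $1/b$ and move $t$ by less than $b$, so they add at most $1/m$ to the distortion.
\end{proof}

\section{Putting the learner together}

The right list depends on the learned score. Following \citet{LNR}, we therefore train the score against every short list in advance. Let $C_1=8C_0$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1. Learn a score, then coarsen it}
\begin{enumerate}[leftmargin=2em]
\item \textbf{Input:} groups $g_1,\dots,g_k$, parameters $\eps,\delta$, a grid size $m\ge C_1/\eps$, and a list size $\ell\ge1$.
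\item Round each $g_j$ down to $\Lambda_m$, obtaining $\bar g=(\bar g_1,\dots,\bar g_k)$.
\item Learn $f$ by Theorem~\ref{thm:oi}, with $\alpha=\eps/C_1$, failure probability $\delta/2$, and the tests
\[
 a_{j,\phi,\sigma}(x,v)=\bar g_j(x)\,\sigma\bigl(\phi(mv,\bar g(x))\bigr),
\]
where $j\le k$, $\phi\in\calD_\ell$, and $\sigma:\{0,\dots,m\}\to\{\pm1\}$.
\item For $\phi\in\calD_\ell$, let $h_\phi(x)=\phi(mf(x),\bar g(x))/m$.
\item \textbf{Output:} the $h_\phi$ with the smallest empirical multicalibration error for $\bar g$ on a fresh sample.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proposition}[Learning from coarsening]\label{prop:learn}
Suppose that every distribution on $\Omega_m$ admits a list in $\calD_\ell$ with distortion at most $\eps/4$. Then Algorithm~1, run with
\[
 O\left(\frac{\ell k^2\log m+\log(1/\delta)}{\eps^2}\right)
\]
samples, has multicalibration error at most $\eps$ with probability at least $1-\delta$. If the hypothesis holds with random lists in $\calD_\ell$, the same number of samples suffices for a randomized predictor.
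\end{proposition}

\begin{proof}
A list in $\calD_\ell$ takes at most $\ell+1$ values, so there are at most $k2^{\ell+1}|\calD_\ell|$ distinct tests. By \eqref{eq:count}, the stated sample size gives $f$ error at most $\eps/8$ on all of them. For all $j,\phi,\sigma$,
\begin{equation}\label{eq:split}
 \E[\bar g_j\,\sigma(mh_\phi)(h_\phi-Y)]
 =\E[\bar g_j\,\sigma(mh_\phi)(h_\phi-f)]+\Res_{a_{j,\phi,\sigma}}(f).
\end{equation}
The first term on the right is at most the distortion of $\phi$ under the law of $(mf(X),\bar g(X))$. Hence some $h_\phi$ has error at most $3\eps/8$ for $\bar g$.

By Hoeffding's inequality, with probability $1-\delta/2$ a fresh sample of the stated size estimates every left side of \eqref{eq:split} to within $\eps/8$. The selected predictor then has error at most $5\eps/8$ for $\bar g$. Returning to the original groups adds at most $1/m\le\eps/8$.

In the randomized case, minimize over all mixtures of the $h_\phi$ in the last step. For fixed $j$ and $\sigma$, both \eqref{eq:split} and the estimation bounds are preserved by averaging over $\phi$, so the proof is unchanged.
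\end{proof}

\begin{theorem}[Deterministic multicalibration with $k$ groups]\label{thm:main}
There is a universal constant $C$ such that, for every family $\calG$ of $k$ groups, some learner uses at most
\[
 C\left(\eps^{-3+40^{-k-1}}+\frac{\log(k/\delta)}{\eps^2}\right)
\]
samples and, for every $P$, returns a deterministic $h$ with $\MC_P(h;\calG)\le\eps$ with probability at least $1-\delta$. For binary groups, $C(\min\{2^k,1/\eps\}+\log(k/\delta))/\eps^2$ samples suffice.
\end{theorem}

\begin{proof}
Let $z=40^{-k-1}\log(1/\eps)$, so that the first term of the bound is $e^{-z}\eps^{-3}$. Let $z_0$ be a large universal constant. If $z\le z_0$, apply Corollary~\ref{cor:nolog}.

If $z>z_0$, set
\[
 y=1.2^kz,\qquad b=\lceil e^{2y}\rceil,\qquad m=\lceil C_1k^{3/2}/\eps\rceil,\qquad\ell=5m/b.
\]
The logarithms of $2(16k)^k$ and of $k^{7/2}\log m$ are both $O(k\log k+\log z)$. So for large enough $z_0$, both quantities are at most $e^y$, uniformly in $k$. Also $\log b\le8y/3$, which gives
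\[
 15\cdot33^k\log b\le40\cdot39.6^kz\le\log(1/\eps)\le\log m.
\]
Proposition~\ref{prop:coarsen} therefore applies, with distortion at most $2k^{3/2}/m\le\eps/4$. Moreover,
\[
 \ell k^2\log m=O\left(\frac{k^{7/2}\log m}{\eps b}\right)=O(e^{-y}/\eps)=O(e^{-z}/\eps).
\]
Proposition~\ref{prop:learn} now gives the first claim.

For binary groups, use either Corollary~\ref{cor:nolog} or the following simple learner, noted by \citet{CLNR}. On each of the at most $2^k$ membership classes $A$, predict the empirical label mean $\widehat\mu_A$, or $0$ if $A$ was not sampled. The error is at most $\sum_A|\E[\one_A(\widehat\mu_A-Y)]|$. Each summand vanishes under the empirical expectation $\widehat\E$, so the error is at most
\[
 \sum_A\Bigl(|(\E-\widehat\E)\one_A|+|(\E-\widehat\E)[\one_AY]|\Bigr).
\]
This is the largest deviation among at most $4^{2^k}$ fixed functions bounded by $2$. By Hoeffding's inequality, $O((2^k+\log(1/\delta))/\eps^2)$ samples make it at most $\eps$.
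\end{proof}

\section{Forcing the level sets to be singletons}\label{sec:lower}

In our hard instances, $X$ is uniform on $N$ contexts labeled $0,\dots,N-1$. The label at $i$ is Bernoulli with mean $\mu_i=\beta_i+20\eps\theta_i$. The baseline $\beta_i\in[1/4,3/4]$ is known, and the signs $\theta\in\{\pm1\}^N$ are hidden.

\begin{lemma}[Recovering the signs]\label{lem:assouad}
Suppose an estimator uses $n$ samples and, for every $\theta$, gets at most $N/10$ signs wrong with probability at least $2/3$. Then $n=\Omega(N/\eps^2)$.
\end{lemma}

\begin{proof}
The expected number of wrong signs is at most $0.4N$. Assouad's lemma \citep[Theorem~2.12]{Tsy} says that for some $\theta$ it is at least $(1-\Delta)N/2$, where $\Delta$ is the largest total variation distance between the sample laws of two sign vectors differing in one coordinate. Hence $\Delta\ge0.2$. All means lie in $[0.15,0.85]$, so the corresponding Kullback--Leibler divergence is $O(n\eps^2/N)$. Pinsker's inequality completes the proof.
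\end{proof}

Now let $N=2^{s_1}$ and $\beta_i=1/4+i/(2N)$. Define $s_{l+1}=\lceil0.9s_l\rceil$, the periods $M_l=2^{s_l}$, and the groups
\[
 g_0(i)=1,\qquad g_l(i)=\frac{i\bmod M_l}{M_l}\quad(l\ge1).
\]
An \emph{$l$-tooth} is an interval $\{jM_l,\dots,(j+1)M_l-1\}$. The whole domain is a single $1$-tooth.

\begin{lemma}[Sawtooth groups reveal the signs]\label{lem:saw}
Suppose $s_r\ge200$ and $\eps NM_r\le10^{-5}$. If a deterministic $h$ has multicalibration error at most $\eps$ for $g_0,\dots,g_r$, then $\sign(h(i)-\beta_i)=\theta_i$ for all but $N/10$ contexts.
\end{lemma}

\begin{proof}
For a level set $S$ of $h$ with value $v$, put $b_l(S)=\sum_{i\in S}g_l(i)(\beta_i-v)$. Since $|\mu_i-\beta_i|=20\eps$, we have $\sum_S|b_l(S)|\le21\eps N$ for $0\le l\le r$.

Let $c_S$ be the average of the elements of $S$, and let $\Phi(S)=\sum_{i\in S}(i-c_S)^2$. If $S$ lies in one $l$-tooth and $\bar g\in[0,1]$ is the average of $g_l$ on $S$, then
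\[
 b_l(S)-\bar g\,b_0(S)=\sum_{i\in S}\frac{i-c_S}{M_l}(\beta_i-v)=\frac{\Phi(S)}{2NM_l}.
\]
So the sum of $\Phi(S)$ over all such level sets is at most $84\eps N^2M_l$.

If $S$ has diameter at least $\Delta>0$, then $\Phi(S)\ge\Delta^2/2$. Its elements are at least two distinct integers, so also $\Phi(S)\ge(|S|^3-|S|)/12\ge|S|^3/16$. The geometric mean of these bounds, with weights $2/3$ and $1/3$, gives $\Phi(S)\ge\Delta^{4/3}|S|/4$. Thus the level sets that lie in one $l$-tooth and have diameter at least $\Delta$ contain at most a fraction
\begin{equation}\label{eq:wide}
 336\,\eps NM_l\,\Delta^{-4/3}
\end{equation}
of the contexts.

For $1\le l<r$ take $\Delta=M_l^{4/5}$, which makes \eqref{eq:wide} at most $M_l^{-1/15}$. A level set of diameter less than $\Delta$ that meets two $(l+1)$-teeth lies within distance $\Delta$ of the left endpoint of a tooth. Such sets contain at most a fraction $3\Delta/M_{l+1}\le3M_l^{-1/10}$ of the contexts. Hence the level sets that lie in one $l$-tooth, but not in one $(l+1)$-tooth, contain at most a fraction $4M_l^{-1/15}$.

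The integers $s_1,\dots,s_r$ are distinct and at least $200$, so these fractions sum to at most $4\sum_{j\ge200}2^{-j/15}<1/40$. Every other level set lies in one $r$-tooth. By \eqref{eq:wide} with $l=r$ and $\Delta=1$, those that are not singletons contain at most a further fraction $1/40$.

So all but $N/20$ contexts form singleton level sets. The constraint for $g_0$ bounds the sum of $|h(i)-\mu_i|$ over these contexts by $\eps N$. Each wrong sign contributes at least $20\eps$ to that sum, so at most $N/20$ of them have the wrong sign.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a universal constant $c>0$ such that
\[
 \ndet\ge c\left(\eps^{-3+0.9^{k-2}}+\frac{\log(k/\delta)}{\eps^2}\right),
 \qquad
 \nbin\ge c\,\frac{\min\{2^k,1/\eps\}+\log(k/\delta)}{\eps^2}.
\]
\end{theorem}

\begin{proof}
It is enough to prove a lower bound for each summand separately.

\emph{The logarithmic term.} This part is standard. Take $N=\lfloor\log_2k\rfloor$ and $\beta_i=1/2$, and let every subset of contexts be a group. The groups $\{h>\mu\}$ and $\{h\le\mu\}$ force $\sum_i|h(i)-\mu_i|\le2\eps N$, so at most $N/10$ signs are wrong. Lemma~\ref{lem:assouad} gives $n=\Omega(\eps^{-2}\log k)$. With $N=1$, a learner distinguishes the means $1/2\pm20\eps$ with error probability at most $\delta$. Data processing for relative entropy then gives $Cn\eps^2\ge(1-2\delta)\log((1-\delta)/\delta)=\Omega(\log(1/\delta))$. Both constructions use binary groups.

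Let $c_1=10^{-5}2^{-221}$. In the next two cases we may assume that the upper limit imposed on $N$ is at least $2^{200}$. Otherwise the desired term is $O(\eps^{-2})$ and is already covered.

\emph{Weighted groups.} Put $\gamma=0.9^{k-2}$, and let $N$ be the largest power of two not exceeding $c_1\eps^{-1/(1+\gamma)}$. Let $r$ be the largest index at most $k-1$ with $s_r\ge200$. If $r=k-1$, then $s_r\le\gamma s_1+10$. Otherwise $s_{r+1}<200$, and so $s_r\le221$. In both cases $M_r\le2^{221}N^\gamma$, and hence $\eps NM_r\le10^{-5}$. Lemmas~\ref{lem:saw} and~\ref{lem:assouad} give
\[
 n=\Omega(\eps^{-2-1/(1+\gamma)})=\Omega(\eps^{-3+\gamma}).
\]

\emph{Binary groups.} Let $N=2^{s_1}$ be the largest power of two not exceeding $\min\{2^{k-1},c_1/\eps\}$. Take as groups the constant $1$ and the $s_1$ binary digits of $i$. Each sawtooth is a combination of digits,
\[
 g_l(i)=\sum_{j=0}^{s_l-1}2^{j-s_l}\,\mathrm{bit}_j(i),
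\]
with nonnegative coefficients of sum less than $1$. By the triangle inequality, error at most $\eps$ for the digits implies error at most $\eps$ for every sawtooth. Let $r$ be the last index with $s_r\ge200$. Then $M_r\le2^{221}$, and the same two lemmas give $n=\Omega(N/\eps^2)$.
\end{proof}

\section{Randomized predictors with few groups}

The bound $\Phi(S)\ge\Delta^2/2$ in Lemma~\ref{lem:saw} fails when a context can join a level set with small probability. Random lists exploit this, and can be much shorter than deterministic ones.

\begin{proposition}[Randomized coarsening]\label{prop:randcoarsen}
Let $r\ge1$ be an integer and $N=r^{k+1}$. Every distribution $\pi$ on $\Omega_m$ admits a random list in $\calD_{9N}$ with distortion at most $3k/r^{k+2}$.
\end{proposition}

\begin{proof}
Let $0=v_1<\dots<v_K\le m$ consist of the multiples of $\lceil m/N\rceil$ in $[0,m]$ and the $i/N$-quantiles of $t$ for $1\le i\le N$. Put $v_{K+1}=m+1$. Then $K\le2N+1$, every integer $t\in[v_j,v_{j+1})$ has $t-v_j\le m/N$, and $\pi(v_j<t<v_{j+1})\le1/N$.

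Consider a zero-sum game. The minimizer chooses $\phi\in\calD_{9N}$ with values in $\{v_1,\dots,v_K\}$, and the maximizer chooses $w_1,\dots,w_K\in[-1,1]^k$. The payoff is
\[
 \E_\pi\Bigl[\sum_j\one\{\phi=v_j\}\,\langle w_j,u\rangle\,\frac{v_j-t}m\Bigr].
\]
The largest payoff against a random list bounds its distortion. By the minimax theorem, it suffices to answer each fixed $w$ with payoff at most $3k/r^{k+2}$.

Divide $[-1,1]^k$ into $r^k$ cubes of side $2/r$. For each $j$, let $j'>j$ be the next index with $w_{j'}$ in the same cube as $w_j$. Such an index exists for all but at most $r^k$ values of $j$. For $t\in[v_j,v_{j+1})$, output $v_{j'}$ if $j'$ exists and $\langle w_{j'},u\rangle\le0$, and output $v_j$ otherwise. Listing these rules in decreasing order of $j$ gives size at most $3K\le9N$.

When the output is $v_{j'}>t$, the integrand is nonpositive. When $j'$ exists and the output is $v_j$, we have $\langle w_j,u\rangle\ge-2k/r$, so the integrand is at most $2k/(rN)$. Each $j$ with no successor contributes at most $k/N^2$ to the expectation. The payoff is therefore at most $2k/(rN)+kr^k/N^2=3k/r^{k+2}$.
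\end{proof}

\begin{theorem}[Randomized predictors need fewer samples]\label{thm:rand}
For every $k$,
\[
 \nrand(\eps,k,\delta)\le C_k\,\eps^{-3+1/(k+2)}\log(1/\eps)+C\,\frac{\log(1/\delta)}{\eps^2}.
\]
For fixed $\delta$ and fixed $k\ge40$, there is $c_k>0$ such that $\ndet/\nrand\ge\eps^{-c_k}$ for all sufficiently small $\eps$.
\end{theorem}

\begin{proof}
Apply Propositions~\ref{prop:randcoarsen} and~\ref{prop:learn} with $m=\lceil C_1/\eps\rceil$ and $r=\lceil(12k/\eps)^{1/(k+2)}\rceil$. The distortion is at most $\eps/4$, and $\ell=9r^{k+1}=O_k(\eps^{-1+1/(k+2)})$. The second claim follows from Theorem~\ref{thm:lower}, because $0.9^{k-2}<1/(k+2)$ for all $k\ge40$.
\end{proof}

\appendix

\section{Deferred concentration proof}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $\Psi=\sum_{x:p_x>0}H(\alpha\xi_x)$. The two terms of $\xi_x$ have second moments at most $np_x$ and $np_x/4$. Hence $\E\xi_x^2\le3np_x$ and $\E\Psi\le3L$. Replacing one sample changes at most two of the $\xi_x$, each by at most $2$. Since $H$ is $2$-Lipschitz, $\Psi$ changes by at most $8\alpha$. McDiarmid's inequality gives
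\[
 \Pr(\Psi>9L)\le\exp\left(-\frac{2(6L)^2}{64\alpha^2n}\right)\le e^{-L}.
\]

For the gaps, identify each context with its image in $[0,1]$. Generate the sampled contexts by applying the quantile function of $P_X$ to $n$ independent uniform variables. That function is monotone, so the masses of the gaps are bounded by distinct spacings of the uniform sample. The spacings are jointly distributed as $E_i/\sum_jE_j$, where $E_0,\dots,E_n$ are independent standard exponential variables. Since $L\le n/16$,
\[
 \Pr\Bigl(\sum_jE_j<n/2\Bigr)\le e^{n/2}2^{-n}\le e^{-L}.
\]
Outside this event, the sum over gaps is at most $\sum_iH(2\alpha E_i)$. From $e^{H(z)}\le1+z^2e^{|z|}$ and $\alpha\le1/4$ we get
\[
 \E e^{H(2\alpha E_i)}\le1+4\alpha^2\,\E[E_i^2e^{E_i/2}]=1+64\alpha^2.
\]
By Markov's inequality, $\sum_iH(2\alpha E_i)\le64\alpha^2(n+1)+L\le129L$ except with probability $e^{-L}$. A union bound over the three exceptional events proves the lemma.
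\end{proof}

\end{document}
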